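# Minimal Width for Universality of Deep LSTM and GRU

Claude

*Autonomous unpublished manuscript*

## Abstract

Long short-term memory (LSTM) and gated recurrent unit (GRU) networks add multiplicative gates to a recurrent neural network (RNN). Song, Hwang, Lee and Kang showed that they uniformly approximate every continuous past-dependent map at width $d_x+d_y+3$, and expected gates to allow a smaller width than an RNN needs. We confirm this and determine the order of the gain. For $d_x\le d_y$ and sequences of length $N\ge2$, the minimal width of both gated networks is, up to one neuron,
$$d_x+d_y-\Theta\Big(\min\Big\{d_x,\ \frac{d_y^2}{Nd_x}\Big\}\Big).$$
For $d_x=d_y=d$ this is $2d-\Theta(d/N)$, whereas an RNN with any continuous activation needs width $2d-1$ once $N\ge3$. In another range the gated networks have minimal width exactly $d_y$, while an RNN needs $d_x+d_y-1$. The construction uses one gated layer per time step to overwrite many input coordinates at once.

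## 1. Introduction

A family of neural networks is *universal* if it approximates every function of a target class to any accuracy. When depth is unrestricted, universality holds at a bounded width. The least such width measures how much information an architecture must carry from one layer to the next.

For sequential data, Song et al. (2023) proved that width $d_x+d_y+3$ suffices for deep ReLU and tanh RNNs, whatever the length of the sequence. Here $d_x$ and $d_y$ are the dimensions of an input token and an output token. They obtained the same bound for LSTM (Hochreiter and Schmidhuber, 1997) and GRU (Cho et al., 2014) networks by freezing the gates. They left open whether gated cells can do better than an RNN.

The term $d_x+d_y$ arises because the input is kept until the output is complete. To go below it, a network must discard input coordinates in the same step in which it uses them. This study shows that a gate can do so for many coordinates simultaneously. The number of such coordinates falls as the sequence grows, and we find its order. Table 1 lists the results.

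| Network | Condition | Result |
|---|---|---|
| LSTM, GRU | none | $w_{\min}\le d_x+d_y-\min\big\{d_x,\big\lfloor \frac{d_y^2}{8(Nd_x+d_y)}\big\rfloor\big\}$ |
| LSTM, GRU | $N\ge2$ | $w_{\min}\ge d_x+d_y-1-\frac{9(d_x+d_y)^2}{(N-1)d_x}$ |
| LSTM, GRU | $d_y\ge(4+\sqrt{8N+16})\,d_x$ | $w_{\min}=d_y$ |
| RNN, any continuous activation | $d_y\le (N-2)d_x+1$ | $w_{\min}\ge d_x+d_y-1$ |

*Table 1: Bounds on the minimal width $w_{\min}$ for uniform approximation on sequences of length $N$.*

### 1.1 Summary of Contributions

- Deep LSTMs and GRUs are universal below width $d_x+d_y$. For fixed $N$ and $d_x=d_y$, they save a constant fraction of the width (Theorem 3).
- For $d_x\le d_y$, this saving is optimal up to an absolute constant factor and one neuron (Theorem 7 and Corollary 9).
- The gap between gated and ungated networks is unbounded, whichever continuous activation the RNN uses (Corollary 11).

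### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 gives the construction and Section 5 the matching lower bound. Section 6 treats the RNN. Sections 7 and 8 discuss the results, and the appendices complete the proofs of three lemmas.

## 2. Related Works

For feed-forward networks, Hanin and Sellke (2017) proved that ReLU width $d_x+d_y$ suffices in the uniform norm. Kidger and Lyons (2020) covered general activations with at most two more neurons. Hwang (2023) used Whitney's embedding theorem to obtain $\max\{2d_x+1,d_y\}$ for leaky ReLU. Zhou et al. (2026) obtained $\min\{d_x+d_y,\max\{2d_x+1,d_y\}\}$ for residual networks of inner width one.

In the other direction, Kim et al. (2024) proved the lower bound $d_y+1$ for monotone activations when $d_x<d_y\le2d_x$. Chu and Weinkove (2026) used odd homotopies to prove the lower bound $d_x+\min\{d_x,d_y\}$ for monotone activations when $d_x\in\{2,3,4,7,8\}$.

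For recurrent networks, Kim et al. (2024) sharpened the $L^p$ bound of Song et al. (2023) to the exact value $\max\{d_x,d_y,2\}$ for ReLU RNNs on compact domains. For LSTMs and GRUs in the uniform norm, we know of no published improvement on $d_x+d_y+3$.

Several of our ideas have precedents.

- Borrowing occupied registers and restoring them is the idea of Ben-Or and Cleve (1992) and of catalytic computation (Buhrman et al., 2014).
- Lemma 2 builds maps from shears, in the spirit of Andersén and Lempert (1992).
- Lemma 5 adapts the dimension count of Sontag (2002) and Amir et al. (2023).
- Lemma 6 relaxes Hwang's generic embeddings to maps with small fibres.
- Section 5 uses the cyclic Borsuk–Ulam method of Cohen and Lusk (1976) and Dold (1983).

## 3. Terminologies and Notations

A sequence $X\in\mathbb R^{w\times N}$ has *tokens* $X[1],\dots,X[N]\in\mathbb R^w$ and *channels* $X_1,\dots,X_w\in\mathbb R^N$. We write $X[1:t]$ for the first $t$ tokens, $\odot$ for the entrywise product, and $\operatorname{sig}(z)=1/(1+e^{-z})$. Norms are Euclidean.

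The networks are those of Song et al. (2023). A cell maps $x\in\mathbb R^{w\times N}$ to $h\in\mathbb R^{w\times N}$, starting from the zero state. Put $L_*[t]=W_*x[t]+U_*h[t-1]+b_*$.

- **RNN cell.** $h[t]=\sigma(Wx[t]+Uh[t-1]+b)$, with a continuous entrywise activation $\sigma$.
- **LSTM cell.**
$$c[t]=\operatorname{sig}(L_f[t])\odot c[t-1]+\operatorname{sig}(L_i[t])\odot\tanh L_g[t],\qquad h[t]=\operatorname{sig}(L_o[t])\odot\tanh c[t].$$
- **GRU cell.** With $z[t]=\operatorname{sig}(L_z[t])$,
$$h[t]=(1-z[t])\odot h[t-1]+z[t]\odot\tanh\big(W_hx[t]+U_h(\operatorname{sig}(L_r[t])\odot h[t-1])+b_h\big).$$
- **Network.** A network of width $w$ is $Q\circ\mathcal R_L\circ\dots\circ\mathcal R_1\circ P$. The $\mathcal R_l$ are cells of one type, and $P:\mathbb R^{d_x}\to\mathbb R^w$ and $Q:\mathbb R^w\to\mathbb R^{d_y}$ are token-wise linear maps.

A map $f:\mathbb R^{d_x\times N}\to\mathbb R^{d_y\times N}$ is *past-dependent* if $f(x)[t]$ depends only on $x[1:t]$. Width $w$ is *universal* if networks of that width approximate every continuous past-dependent $f$ uniformly on $K^N$, for every compact $K\subset\mathbb R^{d_x}$. The least universal width is $w_{\min}$. Outputs lie in the range of $Q$, so $w_{\min}\ge d_y$.

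Fix the type LSTM or GRU. Let $\mathcal C_w$ be the closure, under uniform convergence on compact sets, of the width-$w$ networks from $\mathbb R^{w\times N}$ to itself. It is closed under composition, because a token-wise linear map can be absorbed into the input weights of the next cell. The construction uses only two kinds of layers.

**Lemma 1.** *Let $\kappa=0$ for the LSTM and $\kappa=1$ for the GRU. For all weights, $\mathcal C_w$ contains the maps $X\mapsto Y$ given by $Y[0]=0$ and either*
$$Y[t]=\tanh(WX[t]+UY[t-1]+b)\tag{1}$$
*or*
$$Y[t]=\gamma[t]\odot WX[t]+\kappa(1-\gamma[t])\odot Y[t-1],\qquad \gamma[t]=\operatorname{sig}(BX[t]+b).\tag{2}$$
*In (2), any coordinates of $\gamma$ may be replaced by the constant $1$.*

*Proof.* For the GRU, hold the reset gate at $1/2$. Taking $U_h=2U$ and $b_z\to+\infty$ gives (1). For (2), take $z=\gamma$, $W_h=\eta W$, $U_h=0$ and $b_h=0$. Then $h/\eta\to Y$ as $\eta\to0$.

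For the LSTM, letting $b_f\to-\infty$ and $b_o\to+\infty$ gives $h[t]=\tanh(\operatorname{sig}(L_i[t])\odot\tanh L_g[t])$. For (1), hold the input gate at $\eta$ and take $L_g[t]=Wx[t]+\eta^{-1}Uh[t-1]+b$. For (2), take the input gate $\gamma$ and $L_g[t]=\eta Wx[t]$. In both cases $h/\eta\to Y$ as $\eta\downarrow0$.

These limits are uniform on compact sets because $N$ is finite. The last assertion follows by sending coordinates of $b$ to $+\infty$. ∎

A *shear* changes one entry of a sequence by
$$X_i[t]\leftarrow X_i[t]+g\big((X_j[t'])_{j\ne i,\ t'\le t}\big),$$
where $g$ is continuous, and leaves every other entry unchanged.

**Lemma 2.** *If $w\ge2$, then $\mathcal C_w$ contains every shear. In particular, it contains every translation of $\mathbb R^{w\times N}$. Only layers of the form (1) and token-wise linear maps are needed.*

*Sketch of proof.* The full proof is in Appendix A. Commutators of one-step delays give all delays, and hence time-dependent biases. The second-order term of $\tanh$ then multiplies one channel by the exponential of a linear form in the others. Such exponentials span a dense subspace. ∎

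## 4. Universal Approximation for Deep LSTM and GRU below Width $d_x+d_y$

**Theorem 3 (Universal approximation theorem of deep LSTM and GRU).** *Width $d_x+d_y$ is universal for LSTMs and for GRUs. So is width $d_x+d_y-k$, whenever $1\le k\le d_x$ and some integer $n\ge1$ satisfies*
$$d_y>\frac{Nd_x}{n}+2(n+1)k.\tag{3}$$
*Consequently,*
$$w_{\min}\le d_x+d_y-\min\Big\{d_x,\Big\lfloor\frac{d_y^2}{8(Nd_x+d_y)}\Big\rfloor\Big\}.\tag{4}$$

We will replace $k$ input coordinates $\xi$ of a token by $k$ output coordinates. First we compute a block of the other outputs. Together with the remaining inputs, this block determines $\xi$ up to $n$ possibilities. The missing outputs are therefore given by interpolation at $n$ points, with coefficients that can be computed without reading $\xi$. A gate evaluates the interpolant and overwrites $\xi$. The coefficients can then be recomputed and subtracted from the channels that held them.

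### 4.1 A gate acting at one time step

**Lemma 4.** *Let $\xi\in\mathbb R^k$ and $u\in\mathbb R^M$ denote two disjoint blocks of channels. Fix a time $t$ and vectors $\ell_i\in(0,\infty)^k$ and $v_i\in\mathbb R^k$ for $1\le i\le M$. Some map in $\mathcal C_w$ performs the simultaneous update*
$$\xi[t]\leftarrow\xi[t]+\sum_{i=1}^Mu_i[t]\,v_i,\qquad u_i[t]\leftarrow u_i[t]\operatorname{sig}(\ell_i\cdot\xi[t])\tag{5}$$
*and changes nothing else, on every sequence with $u[t-1]=0$. For $t=1$ there is no condition.*

*Proof.* In (2), let $W$ add $\sum_iu_iv_i$ to $\xi$ and fix the other coordinates. Give channel $u_i$ the gate $\operatorname{sig}(\ell_i\cdot\xi)$, and give all other channels the gate $1$.

Before this layer, add $\tau(1,\dots,1)$ to $\xi[t']$ for every $t'\ne t$, and subtract it again afterwards. Lemma 2 permits this. The $\ell_i$ have positive entries, so all gates at times $t'\ne t$ tend to $1$ as $\tau\to\infty$, uniformly on compact sets.

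The limit map lies in $\mathcal C_w$. At each time $t'\ne t$ it only adds $\sum_iu_i[t']v_i$ to $\xi[t']$, which we undo by shears. At time $t$ it agrees with (5), apart from the term $\kappa(1-\operatorname{sig}(\ell_i\cdot\xi[t]))u_i[t-1]$. This term vanishes by assumption. ∎

### 4.2 Interpolation on small fibres

Each coefficient will occupy a channel. We therefore need an interpolating family with only $O(nk)$ coefficients.

**Lemma 5.** *Let $k,k',n\ge1$ and $M=n(k+k')$. There are $\ell_i\in(0,\infty)^k$ and $v_i\in\mathbb R^{k'}$ such that the maps*
$$\Phi_\alpha(\xi)=\sum_{i=1}^M\alpha_i\,(1+e^{-\ell_i\cdot\xi})\,v_i,\qquad\alpha\in\mathbb R^M,$$
*take arbitrary prescribed values at any $n$ distinct points of $\mathbb R^k$.*

*Sketch of proof.* The full proof is in Appendix B. A failure is witnessed by $n$ points and a unit vector in $\mathbb R^{nk'}$. The possible witnesses form a manifold of dimension $M-1$, and each generic pair $(\ell_i,v_i)$ removes one dimension. ∎

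**Lemma 6.** *Take $\Phi$ from Lemma 5 with $k'=k$, and let $e\ge0$ and $q\ge1$ be integers with $e+(n+1)k<nq$. Let $\Omega\subset\mathbb R^e\times\mathbb R^k$ be compact, let $g:\Omega\to\mathbb R^k$ and $g':\Omega\to\mathbb R^q$ be continuous, and let $\epsilon>0$. There are a polynomial map $\rho:\mathbb R^e\times\mathbb R^k\to\mathbb R^q$ and a continuous map $\alpha:\mathbb R^e\times\mathbb R^q\to\mathbb R^M$ such that, on $\Omega$,*
$$\|\rho(\zeta,\xi)-g'(\zeta,\xi)\|<\epsilon,\qquad\big\|\Phi_{\alpha(\zeta,\rho(\zeta,\xi))}(\xi)-g(\zeta,\xi)\big\|<\epsilon.$$

*Proof.* Choose a polynomial map $\rho_0$ within $\epsilon/2$ of $g'$. Let $\mathcal X$ be the space of polynomial maps $\mathbb R^k\to\mathbb R^q$ of degree at most $n$. For $\chi\in\mathcal X$ put $\rho_\chi(\zeta,\xi)=\rho_0(\zeta,\xi)+\chi(\xi)$. Consider the tuples $(\chi,\zeta,\xi_0,\dots,\xi_n)$ with distinct $\xi_j$ and
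$$\rho_\chi(\zeta,\xi_0)=\dots=\rho_\chi(\zeta,\xi_n).$$
Elements of $\mathcal X$ take arbitrary values at $n+1$ distinct points, so these $nq$ equations have surjective derivative in $\chi$. The tuples therefore form a manifold of dimension
$$\dim\mathcal X+e+(n+1)k-nq<\dim\mathcal X.$$
Its projection to $\mathcal X$ has measure zero. Choose $\chi$ outside the projection, small enough that $\rho=\rho_\chi$ is within $\epsilon$ of $g'$. Then every fibre of $R(\zeta,\xi)=(\zeta,\rho(\zeta,\xi))$ has at most $n$ points.

For $\beta\in\mathbb R^M$, let $B_\beta\subset\Omega$ be the compact set where $\|\Phi_\beta(\xi)-g(\zeta,\xi)\|\ge\epsilon$. Let $O_\beta$ be the complement of $R(B_\beta)$. The sets $O_\beta$ are open. They cover $\mathbb R^e\times\mathbb R^q$, because Lemma 5 interpolates $g$ exactly on each fibre of $R|_\Omega$.

Take a locally finite partition of unity $(\pi_j)$ with $\pi_j$ supported in $O_{\beta_j}$, and set $\alpha=\sum_j\pi_j\beta_j$. At a point of $\Omega$, the value $\Phi_{\alpha(R(\zeta,\xi))}(\xi)$ is a convex combination of vectors at distance less than $\epsilon$ from $g(\zeta,\xi)$. ∎

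### 4.3 Proof of Theorem 3

Fix $f$, $K$ and $\epsilon$. At width $d_x+d_y$, shears turn each token $(x[t],0)$ into $(x[t],f(x)[t])$. This proves the first assertion.

Now assume (3). Put $M=2nk$ and $q=d_y-k-M$, so that (3) reads $n(q-k)>Nd_x$. Divide the $w=d_x+d_y-k$ channels into four blocks,
$$(a,\xi,u,r)\in\mathbb R^{d_x-k}\times\mathbb R^k\times\mathbb R^M\times\mathbb R^q.$$
The map $P$ sends $x[t]=(a[t],\xi[t])$ to $(a[t],\xi[t],0,0)$. Split the target accordingly as $f(x)[t]=(f_t^\xi,f_t^u,f_t^r)\in\mathbb R^k\times\mathbb R^M\times\mathbb R^q$.

For each $t$, regard $x[1:t]$ as a pair $(\zeta,\xi)$ with $\zeta=(x[1:t-1],a[t])$ and $\xi=\xi[t]$. Then $\zeta$ has dimension $e=td_x-k$, and
$$e+(n+1)k\le Nd_x+nk<nq.$$
Apply Lemma 6 on $K^t$ with $g=f^\xi_t-\xi$ and $g'=f_t^r$, obtaining $\rho_t$ and $\alpha_t$. Choose $\delta>0$ such that $\delta\|\Phi_{f^u_t}(\xi)\|<\epsilon$ on $K^t$ for all $t$.

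We process the tokens in the order $t=N,N-1,\dots,1$. When token $t$ is reached, tokens $1,\dots,t$ still have their initial values.

*Step 1: load.* Put $\beta=\alpha_t(\zeta,\rho_t(\zeta,\xi))+\delta f_t^u$. Use shears to write
$$r[t]=\rho_t(\zeta,\xi),\qquad u_i[t]=\beta_i\,(1+e^{-\ell_i\cdot\xi}).$$
These values are continuous functions of the $a$- and $\xi$-channels at times up to $t$, as Lemma 2 requires.

*Step 2: gate.* If $t>1$, then $u[t-1]=0$. So Lemma 4 applies, with the $\ell_i$ and $v_i$ that define $\Phi$. Since $(1+e^{-z})\operatorname{sig}(z)=1$, token $t$ becomes
$$\big(a[t],\ \xi+\Phi_\beta(\xi),\ \beta,\ \rho_t(\zeta,\xi)\big).$$

*Step 3: unload.* The sequence still contains $\zeta$ and $r[t]=\rho_t(\zeta,\xi)$, outside the $u$-channels. Use shears to subtract $\alpha_t(\zeta,r[t])$ from $u[t]$. This leaves $u[t]=\delta f_t^u$.

None of the three steps changes another token. After all tokens are processed, apply $Q(a,\xi,u,r)=(\xi,u/\delta,r)$. The errors in the three output blocks are at most $2\epsilon$, $0$ and $\epsilon$. The composite of all steps lies in $\mathcal C_w$, so an actual network of width $w$ approximates $f$ within $4\epsilon$ on $K^N$.

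To obtain (4), take $n=\lceil2Nd_x/d_y\rceil$. Then $Nd_x/n\le d_y/2$ and $n+1<2(Nd_x+d_y)/d_y$. Hence (3) holds whenever $1\le k\le d_y^2/(8(Nd_x+d_y))$. ∎

## 5. Lower Bound for Deep LSTM and GRU

The next theorem limits the saving available from any use of the gates and the cell state.

**Theorem 7.** *For LSTMs and GRUs on sequences of length $N\ge2$,*
$$w_{\min}\ge d_x+d_y-1-\frac{9(d_x+d_y)^2}{(N-1)d_x}.$$

The proof feeds the network $p$ sequences that differ only in their last token, where $p$ is prime. The group $G=\mathbb Z/p$ acts on $p$-tuples by cyclic shifts, and it acts freely on nonconstant tuples. Let $F(\mathbb R^{d_x},p)$ be the space of $p$-tuples of distinct points of $\mathbb R^{d_x}$, and put
$$\Sigma=\Big\{\mathbf y\in(\mathbb R^{d_y})^p:\ \sum_jy_j=0,\ \sum_j\|y_j\|^2=1\Big\}.$$
Below, $\mathbb S$ is an odd-dimensional unit sphere in a complex vector space, on which $G$ acts freely by $p$-th roots of unity.

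**Lemma 8.** *If $d_x\ge2$, there is a compact $G$-invariant set $C\subset F(\mathbb R^{d_x},p)$ with the following property. Suppose two equivariant maps $C\times\Sigma\to\mathbb S$ are equivariantly homotopic, one depending only on the first factor and the other only on the second. Then*
$$\dim\mathbb S\ge(d_x+d_y-1)(p-1).$$

*Sketch of proof.* The full proof is in Appendix C. The homotopy defines an equivariant map on the join of $C$ and $\Sigma$. The known cohomological index of the configuration space then bounds $\dim\mathbb S$. ∎

*Proof of Theorem 7.* Let $w=w_{\min}$ and $\Delta=d_x+d_y-w$. We may assume $\Delta\ge2$, and then $d_x\ge2$. Put $\nu=(N-1)d_x/(d_x+d_y)$. We must show
$$\Delta\le1+9(d_x+d_y)/\nu.$$
This is immediate if $\nu<2$. Otherwise let $p$ be the largest prime not exceeding $\nu$. If $p=2$, then $\nu<3$. If $p\ge3$, then $\nu<2p$ by Bertrand's postulate. In both cases $p-1>\nu/3$.

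*The target.* Take $\Phi$ from Lemma 5 with $(k,k',n)=(d_x,d_y,p)$. It has $M=p(d_x+d_y)\le(N-1)d_x$ coefficients. Define $f(x)[N]=\Phi_\alpha(x[N])$, where $\alpha$ consists of the first $M$ entries of $x[1:N-1]$. Set the other output tokens to zero.

For $(\mathbf x,\mathbf y)\in C\times\Sigma$, let $\alpha(\mathbf x,\mathbf y)$ be the least-norm solution of
$$\Phi_\alpha(x_j)=y_j,\qquad j=1,\dots,p.$$
The matrix of this system has full row rank, so the solution is continuous in $(\mathbf x,\mathbf y)$. It is $G$-invariant because $G$ only permutes the equations.

Pad $\alpha(\mathbf x,\mathbf y)$ with zeros to form $N-1$ tokens, and append each of $x_1,\dots,x_p$ in turn. This gives $p$ sequences with a common prefix. As $(\mathbf x,\mathbf y)$ varies, all their tokens stay in one compact set $K$. Take a network of width $w$ with error less than $p^{-1/2}$ on $K^N$.

*The hidden tuples.* At time $N$, layer $l$ acts by a continuous map $X\mapsto\phi_l(\theta_l,X)$. Here $\theta_l\in\mathbb R^{2w}$ is its state after time $N-1$, padded with zeros for a GRU. This state depends only on the prefix, so it is a continuous invariant function of $(\mathbf x,\mathbf y)$. Regard $\mathbb R^{d_y}$ as a subspace of $\mathbb R^w$, and regard $Q$ as layer $L+1$ with $\theta_{L+1}=0$.

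Let $\mathbf X_l\in(\mathbb R^w)^p$ list the last tokens of the $p$ sequences after layer $l$. Thus $\mathbf X_0=P\mathbf x$ and $\mathbf X_l=\phi_l(\theta_l,\mathbf X_{l-1})$, with the maps applied to each entry. Let $\mathcal Y\subset(\mathbb R^w)^p$ be the set of nonconstant tuples.

The unit vector $\mathbf y$ is orthogonal to the constant tuples, and $\|\mathbf X_{L+1}-\mathbf y\|<1$. So the segment from $\mathbf X_{L+1}$ to $\mathbf y$ lies in $\mathcal Y$. Each layer sends constant tuples to constant tuples, so every $\mathbf X_l$ lies in $\mathcal Y$.

*The homotopy.* Choose $\mathbb S$ of dimension $(p+2)w+1$ or $(p+2)w+2$, whichever is odd. A smooth free $G$-manifold $E$ with $\dim E<\dim\mathbb S$ has an equivariant map to $\mathbb S$, and any two such maps are equivariantly homotopic. Indeed, triangulate $E/G$ and extend over the orbits of cells of $E$ and of $E\times[0,1]$, using that $\mathbb S$ is $(\dim\mathbb S-1)$-connected.

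Fix an equivariant map $\iota:\mathcal Y\to\mathbb S$. The open set
$$E_l=\{(\theta,\mathbf X)\in\mathbb R^{2w}\times\mathcal Y:\ \phi_l(\theta,\mathbf X)\in\mathcal Y\}$$
is a free $G$-manifold of dimension $(p+2)w$. Hence $\iota(\mathbf X)$ and $\iota(\phi_l(\theta,\mathbf X))$ are equivariantly homotopic on $E_l$. Pulling back along $(\theta_l,\mathbf X_{l-1})$ gives equivariant homotopies on $C\times\Sigma$:
$$\iota(P\mathbf x)=\iota(\mathbf X_0)\simeq\iota(\mathbf X_1)\simeq\dots\simeq\iota(\mathbf X_{L+1})\simeq\iota(\mathbf y).$$
Lemma 8 now gives $(d_x+d_y-1)(p-1)\le(p+2)w+2$. Subtracting $w(p-1)$ yields
$$(\Delta-1)(p-1)\le3w+2\le3(d_x+d_y).$$
Since $p-1>\nu/3$, the theorem follows. ∎

**Corollary 9 (Minimal width of deep LSTM and GRU).** *Let $d_x\le d_y$ and $N\ge2$, and put $\Lambda=\min\{d_x,\ d_y^2/(Nd_x)\}$. For both LSTMs and GRUs,*
$$\lfloor\Lambda/16\rfloor\le d_x+d_y-w_{\min}\le72\Lambda+1.$$

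*Proof.* The fraction in (4) is at least $d_y^2/(16Nd_x)$ if $d_y\le Nd_x$, and at least $d_y/16\ge d_x/16$ otherwise. This gives the left inequality. The right inequality follows from $w_{\min}\ge d_y$ and Theorem 7, using $d_x+d_y\le2d_y$ and $N-1\ge N/2$. ∎

## 6. Comparison with Deep RNN

An ungated layer can be executed one coordinate at a time. This limits its saving to one neuron.

**Lemma 10.** *If $d_y\le(N-2)d_x+1$, every universal width of an RNN with a continuous activation is at least $d_x+d_y-1$.*

*Proof.* Let $\alpha$ consist of the first $d_x+d_y-1$ entries of $x[1:N-1]$. Take the target
$$f(x)[N]_i=\sum_{j=1}^{d_x}\alpha_{i+j-1}\,x[N]_j,$$
with the other output tokens zero.

For unit vectors $u\in\mathbb R^{d_x}$ and $v\in\mathbb R^{d_y}$, set $\alpha_l=\sum_{i+j-1=l}v_iu_j$. These are the coefficients of a product of two nonzero polynomials, so $\|\alpha\|^2\ge c>0$ by compactness. Consider the two sequences with this prefix, padded by zeros, and last tokens $\pm u$. They satisfy $v\cdot f(x)[N]=\pm\|\alpha\|^2$. Take a network of universal width $w$ with error less than $c$ on all these sequences.

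Extend $Q$ by zero rows to a square matrix. By Gaussian elimination, every square matrix is a product of matrices that differ from the identity in one row. Thus, after $P$, the computation of the last token splits into steps that each change one coordinate, by a rule depending continuously on the prefix.

After any step, let $D(u,v)\in\mathbb R^w$ be the difference between the vectors for the two sequences. Replacing $(u,v)$ by $(-u,-v)$ preserves the prefix and exchanges the sequences, so $D$ is odd. The first $D$ is $2Pu$. The last has positive inner product with $(v,0)$. No intermediate $D$ vanishes, since equal vectors would remain equal.

Up to the order of coordinates, consecutive differences have the form $(r,a)$ and $(r,b)$ with $a,b$ scalar. The segments
$$(r,a,0)\to(r,a,b)\to(r,0,b)\to(r,b,0)$$
join them by an odd homotopy in $\mathbb R^{w+1}\setminus\{0\}$. One more segment joins the last difference to $(v,0,0)$. We obtain an odd homotopy from a function of $u$ alone to a function of $v$ alone. It defines an odd map from the join $S^{d_x-1}*S^{d_y-1}=S^{d_x+d_y-1}$ to $\mathbb R^{w+1}\setminus\{0\}$. The Borsuk–Ulam theorem gives $w+1\ge d_x+d_y$. ∎

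**Corollary 11.** *The following hold for every continuous RNN activation.*

1. *If $d_x=d_y=d$ and $N\ge3$, then LSTMs and GRUs are universal at width $2d-\lfloor d/(8N+8)\rfloor$, and an RNN needs width at least $2d-1$.*
2. *If $d_y\ge(4+\sqrt{8N+16})\,d_x$, then LSTMs and GRUs have minimal width exactly $d_y$. If also $d_y\le(N-2)d_x+1$, an RNN needs width at least $d_x+d_y-1$.*

*Proof.* Combine Theorem 3 with Lemma 10. The first condition in item 2 is equivalent to $d_y^2\ge8d_x(Nd_x+d_y)$. ∎

The two conditions in item 2 can be met for every $d_x$ once $N\ge19$. For example, take $d_x=100$, $d_y=4500$ and $N=200$. The gated networks then have minimal width $4500$, and an RNN needs at least $4599$.

## 7. Discussion

The minimal width of a gated network is bounded independently of $N$, but it does depend on $N$. Once $(N-1)d_x>9(d_x+d_y)^2$, it is either $d_x+d_y-1$ or $d_x+d_y$. As a bound valid for all lengths, $d_x+d_y+3$ can therefore be lowered by three, and by no more than four.

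Theorem 7 also shows that the square root in Corollary 11 is the right order. If $d_x\ge2$ and $w_{\min}=d_y$, it gives $d_x+d_y\ge d_x\sqrt{(N-1)/18}$.

Song et al. (2023) suggested saving width by storing data in the additional states of gated cells. Our construction does not use the LSTM cell state as memory. It consists of tanh RNN layers and $N$ gated layers whose gates read only the current token. By Corollary 9, using the rest of the cell can improve the saving by at most a constant factor and a constant number of neurons when $d_x\le d_y$.

## 8. Conclusion

Gates lower the width needed for uniform approximation by deep recurrent networks. For $d_x\le d_y$, the saving has order $\min\{d_x,d_y^2/(Nd_x)\}$, up to one neuron.

Several questions remain. The constants in Corollary 9 are far apart, and the two bounds do not match when $d_x$ is much larger than $d_y$. We have not decided whether one neuron can be saved at every length. The construction also gives no bound on depth or on the size of the weights.

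## Appendix A. Proof of Lemma 2

*Linear layers.* In (1), scale $W$ and $b$ by $\eta$, divide the output by $\eta$, and let $\eta\to0$. This puts every recurrence $Y[t]=WX[t]+UY[t-1]+b$ in $\mathcal C_w$, including all token-wise affine maps. Taking $U=0$ and scaling all channels but one gives the map that applies $\tanh$ to a single channel.

*Delays.* Let $S$ be the delay on $\mathbb R^N$, so $(Sy)[1]=0$ and $(Sy)[t]=y[t-1]$ for $t>1$. Let $E_{ij}$ be the matrix units acting on channels. The invertible linear maps $T$ with $T,T^{-1}\in\mathcal C_w$ form a closed subgroup of $GL(\mathbb R^{w\times N})$. Let $\mathfrak g$ be its Lie algebra.

For $i\ne j$ and $c\in\mathbb R$, the linear layers include $I+cE_{ij}$ and $I+cSE_{ij}$. The latter comes from $W=I$ and $U=cE_{ij}$. Hence $E_{ij},SE_{ij}\in\mathfrak g$. The identity
$$\big[[SE_{ij},E_{ji}],\,S^lE_{ij}\big]=2S^{l+1}E_{ij}$$
gives $S^lE_{ij}\in\mathfrak g$ for all $l\ge0$. Fix a channel $y=X_i$. Exponentiating and composing shows that $\mathcal C_w$ contains $y\leftarrow y+\lambda$ for every
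$$\lambda=\sum_{j\ne i}\sum_{l=0}^{N-1}c_{jl}S^lX_j.$$

*Translations.* Let $\mathbf 1\in\mathbb R^N$ be the constant sequence and take $j\ne i$. Add $\mathbf1$ to $X_j$, add $cS^lX_j$ to $y$, subtract $\mathbf1$ from $X_j$, and subtract $cS^lX_j$ from $y$. The net effect is $y\leftarrow y+cS^l\mathbf1$. The vectors $S^l\mathbf 1$ span $\mathbb R^N$, so all translations lie in $\mathcal C_w$.

*Multiplication.* Put $\mu=2\tanh'(1)/\tanh''(1)$. For $\eta\neq0$ we may apply to channel $y$ the function
$$\psi_\eta(y)=\frac{\tanh(1+\mu\eta y)-\tanh1}{\mu\eta\tanh'(1)}=y+\eta y^2+O(\eta^2).$$
Therefore $\mathcal C_w$ contains the entrywise update
$$y\leftarrow\psi_{-\eta}\big(\psi_\eta(y+\lambda)-2\lambda\big)+\lambda=(1+4\eta\lambda)y+O(\eta^2),$$
where the remainder is uniform on bounded sets. This update does not change $\lambda$. Take $\eta=1/(4m)$, iterate $m$ times, and let $m\to\infty$. By the convergence of Euler's method, $y\leftarrow e^{\lambda}\odot y$ lies in $\mathcal C_w$.

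*Shears.* Multiply $y$ by $e^{-\lambda}$, add a constant $c$ at time $t$ only, and multiply by $e^{\lambda}$. This adds $ce^{\lambda[t]}$ to $y[t]$ and changes nothing else. Here $\lambda[t]$ is an arbitrary linear form in $(X_j[t'])_{j\ne i,\,t'\le t}$. Composing such shears adds their increments. By the Stone–Weierstrass theorem, these sums approximate every continuous $g$ on compact sets. ∎

## Appendix B. Proof of Lemma 5

Let $Z$ consist of the tuples $(\xi_1,\dots,\xi_n,\lambda_1,\dots,\lambda_n)$ with distinct $\xi_j\in\mathbb R^k$, with $\lambda_j\in\mathbb R^{k'}$, and with $\sum_j\|\lambda_j\|^2=1$. It is a real-analytic manifold of dimension $M-1$. On $Z$, define
$$h_{\ell,v}=\sum_{j=1}^n(\lambda_j\cdot v)(1+e^{-\ell\cdot\xi_j}).$$
A linear map fails to be onto exactly when some unit vector is orthogonal to its range. It therefore suffices to choose $h_{\ell_1,v_1},\dots,h_{\ell_M,v_M}$ with no common zero on $Z$.

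The functions $\ell\mapsto1+e^{-\ell\cdot\xi_j}$ are linearly independent. Indeed, independence of exponentials forces the coefficient of every term with $\xi_j\neq0$ to vanish, and at most one term, the constant $2$, remains. So at each point of $Z$, the analytic function $(\ell,v)\mapsto h_{\ell,v}$ is not identically zero. Its zero set thus has measure zero.

We choose the pairs inductively, so that the common zeros of the first $i$ functions are covered by countably many connected analytic submanifolds of dimension at most $M-1-i$. For $i=0$, take the components of $Z$.

Given such a cover, pick one point on each submanifold. Choose $(\ell_{i+1},v_{i+1})\in(0,\infty)^k\times\mathbb R^{k'}$ outside countably many null sets, so that $h=h_{\ell_{i+1},v_{i+1}}$ is nonzero at all these points. On each submanifold, every zero of $h$ then has finite order. In a chart, such a zero lies on one of the hypersurfaces
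$$\{\partial^\beta h=0,\ \nabla\partial^\beta h\ne0\},$$
where $\beta$ is a multi-index. Countably many charts suffice, and the components of these hypersurfaces form the next cover. After $M-1$ steps only countably many points remain, and the last step removes them. ∎

## Appendix C. Proof of Lemma 8

Let $H^*_G$ denote Borel equivariant cohomology with coefficients in $\mathbb F_p$. For the free actions considered here, it is the cohomology of the quotient. We use the following theorem (Blagojević, Lück and Ziegler, 2015, Theorem 6.1; for odd $p$ it goes back to Cohen, 1976):

> For a prime $p$ and $d\ge2$, the kernel of $H_G^*(\mathrm{pt})\to H^*_G(F(\mathbb R^d,p))$ consists exactly of the classes of degree greater than $(d-1)(p-1)$.

Put $m=(d_x-1)(p-1)\ge1$. The generator of $H_G^m(\mathrm{pt})\cong\mathbb F_p$ thus pulls back to a class that is nonzero on some singular cycle in $F(\mathbb R^{d_x},p)/G$. Let $C$ be the preimage of the support of this cycle. Then $C$ is compact and invariant, and $H^m_G(\mathrm{pt})\to H^m_G(C)$ is nonzero.

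Let $D$ be the ball bounded by $\Sigma$, of dimension $e=d_y(p-1)$. Form $J$ from $C\times D$ by collapsing $C\times\{\mathbf y\}$ to a point for each $\mathbf y\in\Sigma$. Let $\Psi_\tau$ be the assumed homotopy, with $\Psi_0$ independent of $\mathbf y$ and $\Psi_1$ independent of $\mathbf x$. Then
$$(\mathbf x,\tau\mathbf y)\mapsto\Psi_\tau(\mathbf x,\mathbf y)$$
defines a continuous equivariant map $J\to\mathbb S$.

Put $j=m+e$. The projection $J\to D$ gives a commutative square
$$\begin{array}{ccc}H^j_G(D,\Sigma)&\longrightarrow&H^j_G(J,\Sigma)\\ \downarrow&&\downarrow\\ H^j_G(D)&\longrightarrow&H^j_G(J).\end{array}$$
The vertical maps are isomorphisms, because $\Sigma/G$ is a manifold of dimension $e-1<j-1$.

By excision, $H^j_G(J,\Sigma)\cong H^j_G(C\times D,C\times\Sigma)$. The disc bundle associated with $D$ is orientable over $\mathbb F_p$, since either $p=2$ or $G$ has odd order. The Thom isomorphism therefore identifies the top map with $H^m_G(\mathrm{pt})\to H^m_G(C)$, which is nonzero.

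Hence the bottom map, which is $H^j_G(\mathrm{pt})\to H^j_G(J)$, is nonzero. It factors through $H_G^j(\mathbb S)=H^j(\mathbb S/G)$. Thus $\dim\mathbb S\ge j=(d_x+d_y-1)(p-1)$. ∎
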